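# Universal Near-Minimaxity: A Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

Donoho, Johnstone, Kerkyacharian and Picard showed that one curve estimate, soft thresholding of wavelet coefficients, is within a logarithmic factor of minimax for losses and balls throughout the Besov and Triebel scales. For parts of these scales, later work replaced the logarithm by constants depending on the loss and the ball. We ask for the smallest possible factor.

For indices $p,q\ge1$ the answer is 2. We construct one estimator whose error is asymptotically at most twice the minimax error for all these losses and balls at once, and we show that no smaller absolute constant is attainable. The norms may be given by wavelet coefficients or by the classical $L^p$, Sobolev, Hölder and Besov formulas. The same estimator is asymptotically minimax for Hilbert losses. For $L^p$ loss its factor is Franchetti's constant $C_p\le 2^{|1-2/p|}$, which cannot in general be lowered without giving up minimaxity in $L^2$. The construction proves existence and does not supply a practical algorithm.

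**Key Words and Phrases:** Minimax Constants, Adaptation to the Loss, Besov and Triebel Spaces, Aggregation, Mutual Information, Optimal Recovery.

## 1 Classical Universality

For one normal mean, the observation itself is minimax under every symmetric bowl-shaped loss. Bayesian estimation offers an approximate version of this fact in any dimension. For a random vector $U$ and any norm,
$$E\|U-EU\|\le 2\inf_a E\|U-a\|. \tag{1}$$
The posterior mean is therefore within a factor 2 of the Bayes rule for all norms at once.

Many norms do better than 2. Define
$$\kappa(\|\cdot\|)=\sup\{E\|U-EU\| : U \text{ finitely valued},\ \|U\|\le1\},\tag{2}$$
so that $1\le\kappa\le2$, with $\kappa=1$ for a Hilbert norm.

Let $C_p$ be the supremum of $\|U-EU\|_p/\|U\|_p$ over real random variables. Fubini's theorem gives $\kappa\le C_p$ for subspaces of $L^p$, and the Riesz–Thorin theorem gives $C_p\le2^{|1-2/p|}$. Franchetti [10] computed $C_p$; for example $C_3\approx1.096$ and $C_4\approx1.212$. Interpolation of mixed norms [2] likewise gives $\kappa\le2^{\max(|1-2/p|,|1-2/q|)}$ for $\ell^q(\ell^p)$ and $L^p(\ell^q)$.

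We shall see that these constants also govern minimax estimation of a curve of unknown smoothness.

## 2 Universality for Curves

We observe
$$y_i=f(i/n)+\sigma z_i,\qquad i=1,\dots,n,\tag{3}$$
with $z_i$ independent $N(0,1)$ and $\sigma$ known. Write $Af=(f(i/n))_i$ and $\epsilon=\sigma/\sqrt n$, and let $|\cdot|$ be the Euclidean norm on $\mathbb R^n$.

### 2.1 Logarithmic Factors

Our starting point is Theorem 4 of Donoho, Johnstone, Kerkyacharian and Picard [5]; see also [6]. Take a Besov or Triebel ball of continuous functions, and a Besov or Triebel loss permitting consistent estimation. With probability tending to one, soft thresholding has error within a power of $\log n$ of the minimax error. On part of the range, the factor is a constant depending on the indices.

### 2.2 Later Developments

Subsequent work has sharpened the factor for smaller families of losses or classes.

- ⋆ Juditsky [15] obtained exact adaptive rates over Besov balls for a prescribed $L^p$ loss. Johnstone and Silverman [14] treated a range of Besov losses, with integrability index at most 2, by one estimator.
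- ⋆ Schmidt-Hieber [19] attained the exact rates over Hölder balls for all $L^p$ losses, $1\le p\le\infty$, simultaneously. He asked for a general method of merging estimators that are optimal for different losses.
- ⋆ For quadratic loss the factor can be 1. This is due to Efroimovich and Pinsker [8] for $L^2$-Sobolev balls, to Efromovich [9] for derivatives as well, and to Zhang [23] for Besov bodies.
- ⋆ For sparse normal means, Abramovich, Benjamini, Donoho and Johnstone [1] obtained the factor 1 simultaneously for $\ell^r$ losses, $r\le2$.
- ⋆ In the supremum norm, Lepski [16] and Tsybakov [20] showed that adaptation costs a constant factor.

### 2.3 The Remaining Question

We know of no result bounding the cost of universality by one absolute constant over the full scales. An obstacle is that the minimax constant is unknown for most pairs of loss and ball. We avoid computing it, and compare our estimator directly with an arbitrary competitor.

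## 3 Pooling and Trimming

### 3.1 Losses and Classes

Fix an integer $R\ge2$ and an orthonormal wavelet basis $(\psi_{jk})$ of $L^2[0,1]$ as in [4], of class $C^R$ and with at least $R$ vanishing moments. Index it so that level $j\ge0$ has $2^j$ elements and level $-1$ has one. Let $\theta_j(f)$ be the coefficient vector at level $j$, and put
$$\|f\|_{\alpha,p,q}=\big\|(2^{js}\|\theta_j(f)\|_p)_j\big\|_{\ell^q},\qquad s=\alpha+\tfrac12-\tfrac1p .$$
Throughout, $0\le\alpha<R$ and $1\le p,q\le\infty$. The symbol $\|\cdot\|_p$ means $\ell^p$ for vectors and $L^p$ for functions. Norms are Borel maps $L^1\to[0,\infty]$. Estimators are $L^1$-valued and may be randomized. Constants $K$ may change from line to line but do not depend on $n$ or $f$.

A norm has *type* $(\alpha,p)$ if $K^{-1}\|f\|_{\alpha,p,\infty}\le\|f\|\le K\|f\|_{\alpha,p,1}$.

**Definition 1.** The *catalogue* consists of the following norms.

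(a) All $\|\cdot\|_{\alpha,p,q}$, and all Triebel norms $\|(\sum_{j,k}(2^{j(\alpha+1/2)}|\theta_{jk}|\chi_{jk})^q)^{1/q}\|_p$ with $p<\infty$. Here $\chi_{jk}$ is the indicator of the corresponding dyadic interval.

(b) All $L^p$ norms, all Sobolev norms $(\|f\|_p^p+\|f^{(k)}\|_p^p)^{1/p}$ with $1\le k<R$, and all Hölder and Besov norms
$$\|f\|_\infty+\sup_{x\ne x'}\frac{|f^{(k)}(x)-f^{(k)}(x')|}{|x-x'|^{\alpha-k}},\qquad \|f\|_p+\|t^{-\alpha}\omega_R(f,t)_p\|_{L^q((0,1),dt/t)} .$$
In the first $k<\alpha<k+1$. In the second $\alpha>0$, and $\omega_R$ is the modulus of smoothness of order $R$.

(c) Any further countable set of norms having a type, fixed in advance.

The norms in (a) and (b) have the evident types, by the wavelet characterization of Besov spaces and the embeddings $B^k_{p,1}\subset W^k_p\subset B^k_{p,\infty}$; see [4] and [11, §4.3].

A pair $(\mathcal F,\|\cdot\|)$ is *admissible* if $\mathcal F$ is a closed ball about 0, of any radius $C>0$, for a catalogue norm of type $(\alpha,p)$, if $\|\cdot\|$ is a catalogue norm of type $(\alpha',p')$, and if
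$$\alpha>1/p,\qquad \nu:=\alpha-\alpha'-(1/p-1/p')_+>0.\tag{4}$$
These are the index conditions of [5, Theorem 4].

**Definition 2.** A sequence $\hat f_n$ is *$c$-minimax* for $(\mathcal F,\|\cdot\|)$ if
$$\sup_{f\in\mathcal F}E_f\,w\Big(\frac{\|\hat f_n-f\|}{c'\omega_n}\Big)\le\inf_{\hat f}\sup_{f\in\mathcal F}E_f\,w\Big(\frac{\|\hat f-f\|}{\omega_n}\Big)+o(1)\tag{5}$$
for every $c'>c$, every sequence $\omega_n>0$, and every bounded nondecreasing $w$ with $w(0)=w(0+)=0$.

The choice $w=1_{(1,\infty]}$ is the criterion of [5]. It says that if any estimator guarantees error $\omega_n$ with a given probability, then $\hat f_n$ guarantees error $c'\omega_n$ with asymptotically at least that probability.

### 3.2 The Method

The estimator $\hat f_n^\circ$, defined precisely in Section 5.5, has three steps.

1. *Pilots.* Use nearly all the information in the data to compute a nearly minimax estimate for each problem in a list of $(\log n)^{O(1)}$ problems.
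2. *Pooling.* Use the remaining information to find one vector $\xi\in\mathbb R^n$. For each listed problem that applies to $f$, it is a small Euclidean perturbation of a good estimate.
3. *Trimming.* Take the wavelet transform of $\xi$. At each level, soft-threshold slightly and clip the largest coefficients. Then invert the transform.

### 3.3 Main Results

#### 3.3.1 $\hat f_n^\circ$ is within a factor two of minimax.

**Theorem 1.** *There is a sequence of estimators $\hat f_n^\circ$, depending only on $\sigma$, the basis and the catalogue, which is $\kappa(\|\cdot\|)$-minimax for every admissible pair $(\mathcal F,\|\cdot\|)$. In particular, simultaneously over all admissible balls, it is*

- *2-minimax for every loss;*
- *$2^{\max(|1-2/p'|,|1-2/q'|)}$-minimax for the losses in (a) with indices $p',q'$;*
- *$C_{p'}$-minimax for $L^{p'}$ and $W^k_{p'}$ losses;*
- *1-minimax for every Hilbert loss.*

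#### 3.3.2 The factor two cannot be lowered.

**Theorem 2.** *For each $c<2$ there are a loss and two concentric balls, all from the Besov norms in (a) and forming admissible pairs, such that no sequence of estimators is $c$-minimax on both balls.*

#### 3.3.3 The factor $C_p$ is the price of minimaxity in $L^2$.

**Theorem 3.** *Let $1\le p<\infty$, $1\le c<C_p$ and $0<\alpha<R$. There is a norm equivalent to $\|\cdot\|_{\alpha,\infty,\infty}$ on whose unit ball no sequence of estimators is both 1-minimax for $L^2$ loss and $c$-minimax for $L^p$ loss.*

### 3.4 Interpretation

The competitor in (5) knows both the ball and the loss. Theorem 1 thus removes the logarithms of [5, Theorem 4] together with the dependence of the constants on the indices, the basis and the choice among equivalent norms in the catalogue. Dense, sparse and critical cases are all included.

Theorems 2 and 3 identify two separate costs. The first comes from not knowing the ball. The second comes from serving two losses, and is present even when the ball is known.

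## 4 A Minimax Form of (1)

For a finite set $G$ of functions and a seminorm $N$ finite on $G$, let
$$V(G,N)=\sup\{E\,N(U-EU): U\text{ a random element of }G\}.$$
Two-point distributions show that $\operatorname{conv}G$ has $N$-diameter at most $2V(G,N)$.

**Proposition 1.** *Let $(G_k,N_k)$, $k=1,\dots,L$, be such pairs, with $L\ge2$, and put $V_k=V(G_k,N_k)$. Observe $Y_1,\dots,Y_M$ independent $N(Ag,\sigma_1^2I)$. There is an estimator $\xi\in\mathbb R^n$ with the following property. For every $k$ and $g\in G_k$, with probability at least $1-5M^{-1/3}$, some $h\in\operatorname{conv}G_k$ satisfies*
$$N_k(h-g)\le(1+4M^{-1/3})V_k,\qquad |Ah-\xi|\le\sigma_1M\sqrt{\log L}.\tag{6}$$

The bounds do not involve the dimension. We use the identity of Duncan [7] and Guo, Shamai and Verdú [13]: if $Z$ is a bounded random vector, $W$ an independent standard Brownian motion and $X_t=tZ+W_t$, then
$$I(Z;X_1)=\tfrac12\int_0^1E\big|Z-E[Z\mid X_t]\big|^2dt.\tag{7}$$

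**Proof.** Rescale $A$ so that $\sigma_1=1$. With the convention $0/0=0$, define
$$\Lambda_k(\xi,g)=\min_{h\in\operatorname{conv}G_k}\Big\{\frac{N_k(h-g)}{V_k}+\frac{|Ah-\xi|^2}{M\log L}\Big\}.$$
This loss is convex in $\xi$. We first consider a single observation.

*The Bayes problem.* Put any prior on the finite set of pairs $(k,g)$ with $g\in G_k$. Let $X_t=tAg+W_t$, so that $X_1$ is the observation, and set
$$\xi_t=E[Ag\mid X_t],\qquad h_t=E[g\mid X_t,k]\in\operatorname{conv}G_k .$$
Apply (7) unconditionally and conditionally on $k$, and subtract. By Pythagoras' theorem and the chain rule,
$$\int_0^1E|Ah_t-\xi_t|^2dt=2I(Ag;X_1)-2I(Ag;X_1\mid k)=2I(k;X_1)\le2\log L.$$
Given $(X_t,k)$, the function $g$ is a random element of $G_k$ with mean $h_t$. Hence $E[N_k(h_t-g)/V_k]\le1$.

Put $\bar\xi=\int_0^1\xi_t\,dt$, and take $h=\int_0^1h_t\,dt$ in the minimum. Convexity gives $E\Lambda_k(\bar\xi,g)\le1+2/M$. The bridge $(X_t-tX_1)$ is independent of $(k,g,X_1)$. By Jensen's inequality, averaging $\bar\xi$ over the bridge gives a bounded rule based on $X_1$ with the same risk bound.

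*The minimax problem.* The vectors which dominate the risk vector of some bounded rule form a convex set. If no rule had maximum risk below $1+3/M$, a separating hyperplane would provide a prior with Bayes risk at least $1+3/M$. We have just excluded this, so such a rule $\xi^*$ exists.

*Replication.* Let $\xi=M^{-1}\sum_i\xi^*(Y_i)$. Fix $(k,g)$, and let $h^{(i)}$ be a measurable minimizer in $\Lambda_k(\xi^*(Y_i),g)$. Call the two terms of that minimum $u_i$ and $v_i$. The pairs $(u_i,v_i)$ are independent, $0\le u_i\le2$, and $E(u_i+v_i)\le1+3/M$. The inequalities of Chebyshev and Markov give, for the averages,
$$P\{\bar u>1+4M^{-1/3}\}\le M^{-1/3},\qquad P\{\bar v>M\}\le4/M.$$
Outside these events $h=M^{-1}\sum_ih^{(i)}$ satisfies (6). ∎

## 5 Proof of Theorem 1

Proposition 1 leaves a Euclidean perturbation, which may be large in other norms. We remove it by optimal recovery, and show that what remains is negligible beside the minimax error. The auxiliary results are proved in the Appendix.

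### 5.1 From Samples to Coefficients

Cut $\{1,\dots,n\}$ into consecutive blocks of between $R$ and $2R-1$ indices. For $u\in\mathbb R^n$ and a block $\{i,\dots,i'\}$, define $Q_nu$ on $((i-1)/n,i'/n]$ as the polynomial of least degree interpolating $u$ at the design points of the block.

**Lemma 1.**

*(a) $\|Q_nu\|_2\le K_0|u|/\sqrt n$, where $K_0$ depends only on $R$.*

*(b) If $\alpha>1/p$, then $\|\theta_j(Q_nAf)-\theta_j(f)\|_p\le K2^{-js}(2^j/n)^\alpha\|f\|_{\alpha,p,\infty}$.*

*(c) If $f$ has a single nonzero level $j$, with $2^j\le n$, then $|Af|^2\le Kn\|\theta_j(f)\|_2^2$.*

### 5.2 Optimal Recovery in Euclidean Noise

Fix $d>0$, and put $\Phi(x)=0$ if $\|x\|_2\le2d$. Otherwise determine $a,b>0$ by
$$\sum_k\min(|x_k|,a)^2=\sum_k(|x_k|-b)_+^2=4d^2,$$
and put $\Phi(x)_k=\operatorname{sgn}(x_k)\min\{(|x_k|-a)_+,\,b\}$.

**Lemma 2.** *We have $\|\Phi(x)-x\|_2\le3d$. If $\|v-x\|_2\le d$, then $\|\Phi(x)\|_p\le2\|v\|_p$ for all $1\le p\le\infty$.*

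Take $d=K_0\epsilon(\log n)^{1/8}$. Let $\Psi_n(\xi)$ be the function with coefficients $\Phi(\theta_j(Q_n\xi))$ at levels $2^j\le n$, and zero at the others.

For an admissible pair put $s'=\alpha'+1/2-1/p'$ and
$$r_1=\frac{\alpha-\alpha'}{\alpha+1/2},\quad r_2=\frac{s-s'}{s},\quad r=\min(r_1,r_2),\qquad
\rho_n=\begin{cases}(\epsilon/\log n)^r,&r_1<r_2,\\ (\epsilon(\log n)^{1/4})^r,&r_2\le r_1.\end{cases}$$
By (4), $0<r<1$. In particular $1/n=o(\rho_n)$.

**Proposition 2.** *For every admissible pair,*
$$\sup\{\|\Psi_n(\xi)-h\|:\ h\in2\mathcal F,\ |Ah-\xi|\le\sigma(\log n)^{1/8}\}=o(\rho_n).$$

### 5.3 Lower Bound

A crude bound is enough.

**Proposition 3.** *For every admissible pair there is $\gamma>0$ with $\inf_{\hat f}\sup_{\mathcal F}P_f\{\|\hat f-f\|>\gamma\rho_n\}\to1$.*

### 5.4 Reduction to a Short List

**Lemma 3.** *There are lists $\mathcal L_n$, depending only on the catalogue, of $(\log n)^{O(1)}$ entries $(G,N)$. Here $G$ is a finite set of continuous functions and $N$ is a seminorm on $L^1$, finite on $G$. For each admissible pair one can choose entries $(G,N)\in\mathcal L_n$ and numbers $\beta=\beta_n\to1$ such that, for large $n$:*

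*(i) $\beta G\subset\mathcal F$, and each $f\in\mathcal F$ has a $g\in G$ with $\|f-g\|_\infty+\|f-g\|\le1/n$;*

*(ii) $\beta N(h)\le\|h\|$ for all $h$;*

*(iii) some linear map $\Pi$ satisfies $\beta\|\Pi h\|\le N(h)$ for all $h$, and $\|\Pi h-h\|\le1/n$ for $h\in\operatorname{conv}G$.*

### 5.5 The Estimator

Take $n$ large. Let $M=\lceil\log\log n\rceil$ and $\mathcal E_n=\{e^{i/\log n}:i\in\mathbb Z,\ |i|\le\log^2n\}$. Generate from $y$ independent vectors
$$Y_0\sim N\big(Af,\sigma^2(1-1/M)^{-1}I\big),\qquad Y_1,\dots,Y_M\sim N(Af,\sigma^2M^2I).$$
This is possible because their precision-weighted mean is sufficient and has the law of $y$.

Enumerate the nonnegative step functions on $[0,\infty]$ with finitely many rational breakpoints and rational values. For each of the first $\lfloor\log n\rfloor$ such functions $v$, each $\omega\in\mathcal E_n$ and each $(G,N)\in\mathcal L_n$, choose a *pilot* $\tilde g$ based on $Y_0$ which minimizes
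$$\max_{g\in G}E_g\,v\big(N(\tilde g-g)/\omega\big)\tag{8}$$
to within $1/n$.

For each pilot and each $\varrho\in\mathcal E_n\cup\{\infty\}$, form the set $\{g\in G:N(g-\tilde g)\le\varrho\}$ and pair it with $N$. Apply Proposition 1 to the nonempty sets and to $Y_1,\dots,Y_M$, obtaining $\xi$. Only finitely many collections of sets can occur, so the dependence on the pilots is measurable. Define
$$\hat f_n^\circ=\Psi_n(\xi).$$

### 5.6 Risk Bound

Fix an admissible pair and write $\kappa=\kappa(\|\cdot\|)$. Take $(G,N)$ and $\beta$ from Lemma 3, decreasing $\beta$ if necessary so that $\beta^2\le1-1/M$.

Given $f\in\mathcal F$, choose $g$ as in (i). Then $P_f$ and $P_g$ are within $|Af-Ag|/\sigma\le1/(\sigma\sqrt n)$ in total variation, so we may work under $P_g$. All remainders below are nonrandom and uniform in $f$.

**Comparison with a pilot.** Let $\tilde g$ be any one pilot attached to $(G,N)$. Let $\varrho$ be the least available radius with $\varrho\ge N(g-\tilde g)$, and let $G'\ni g$ be the corresponding set.

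Here $L=(\log n)^{O(1)}$, so $M^2\sqrt{\log L}\le(\log n)^{1/8}$ eventually. Apply Proposition 1 conditionally on the pilots, and then Proposition 2. With probability $1-o(1)$ there is $h\in\operatorname{conv}G'\subset2\mathcal F$ with
$$N(h-g)\le(1+o(1))V(G',N),\qquad\|\hat f_n^\circ-h\|=o(\rho_n).$$

By (iii), every $g'\in G'$ satisfies $\|g'-\Pi\tilde g\|\le\varrho/\beta+1/n$. So (ii) and (2) give
$$V(G',N)\le\beta^{-1}\kappa\,(\varrho/\beta+1/n).$$
Again by (iii), $\|h-g\|\le N(h-g)/\beta+2/n$.

If $N(g-\tilde g)\le n/2$, then $\varrho\le(1+o(1))N(g-\tilde g)+2/n$. In any case $\|h-g\|\le K$, since (4) makes $\mathcal F$ bounded in the loss. Thus, with probability $1-o(1)$,
$$\|\hat f_n^\circ-f\|\le\min\big\{K,\ (\kappa+o(1))N(\tilde g-g)+o(\rho_n)\big\}.\tag{9}$$

**Comparison with the minimax risk.** Fix $c'>\kappa$, $w$ and $(\omega_n)$, and let $\mathcal R_n$ be the minimax risk on the right of (5). By passing to subsequences, it suffices to treat three cases.

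If $\omega_n/\rho_n\to0$, then $\mathcal R_n\to\sup w$ by Proposition 3, and (5) holds. If $\omega_n\to\infty$, the left side of (5) tends to zero by (9).

In the remaining case $\rho_n/K\le\omega_n\le K$. Take $\eta>0$ with $\kappa(1+\eta)<c'$, and $x_0>0$ with $w(x_0)\le\eta$. Since $w$ is bounded and monotone with $w(0+)=0$, one of our step functions satisfies
$$w(x/(1+\eta))-\eta\le v(x)\le w(x)\qquad\text{for all }x.$$
Choose $\omega\in\mathcal E_n$ with $\omega\ge\beta^{-2}\omega_n$ and $\omega/\omega_n\to1$. Let $\tilde g$ be the pilot for $(G,N,v,\omega)$, and put $X=N(\tilde g-g)/\omega$. On the event (9), for large $n$,
$$\frac{\|\hat f_n^\circ-f\|}{c'\omega_n}\le\Big(\frac\kappa{c'}+o(1)\Big)X+o(1)\le\max\Big\{x_0,\frac X{1+\eta}\Big\}.$$
The left side of (5) is therefore at most $\max_{g\in G}E_gv(X)+\eta+o(1)$.

Finally, let $\hat f$ be any competitor. Adding independent Gaussian noise to $\beta Y_0$ produces data from (3) with regression function $\beta g\in\mathcal F$. Apply $\hat f$ to these data. By (ii),
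$$N(\hat f/\beta-g)/\omega\le\|\hat f-\beta g\|/\omega_n .$$
The rule $\hat f/\beta$ competes in (8), so $\max_gE_gv(X)\le\mathcal R_n+1/n$. Letting $\eta\to0$ proves (5). The listed special cases follow from Section 1. ∎

## 6 Discussion

### 6.1 Scope

Randomization is inessential. Up to $O(1/n)$ in total variation, uniformly in $f$, the fractional part of $ny_1/\sigma$ is uniform and independent of the integer part. Splitting its digits gives two uniform variables. One rebuilds $y_1$ and the other supplies the auxiliary randomness.

Several restrictions remain. We prove nothing for quasi-norms with an index below 1, which [5] allows, or for unbounded $w$. The convergence we obtain is very slow, and $\hat f_n^\circ$ has none of the computational simplicity of soft thresholding. Theorem 3 uses a specially chosen equivalent norm; we do not know whether $C_p$ is sharp for the standard balls alone.

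### 6.2 Relations to Earlier Ideas

For a single norm, selection among candidate estimates with factor 3 goes back to Yatracos; Goldenshluger [12] treats $L^p$ norms in Gaussian noise. Bousquet, Kane and Moran [3] reached the optimal factor 2 for densities in total variation, using convexity and the minimax theorem. Theirs is the closest antecedent of (9). Here many norms are handled at once, and 2 is refined to $\kappa$.

The Bayes step of Proposition 1 rests on the relation between filtering regret and capacity, developed for quadratic loss by No and Weissman [18]. We use it to control the distance between two posterior means, after which other norms can be brought in. Averaging over $t$ resembles progressive mixing [22]. Splitting a Gaussian observation is a device we take from Nemirovski [17].

The passage through optimal recovery, and the dense and sparse subproblems in Proposition 3, follow [5]. Clipping large coefficients to reconcile different losses is Schmidt-Hieber's idea [19]. Theorem 2 exploits the conflict between accuracy at zero and accuracy at a hidden spike, familiar from [16, 20].

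## 7 Appendix

We use the standard bounds $\|\theta_j(f)\|_p\le K2^{-j(1/2-1/p)}\|f\|_p$ and $\|f_j^{(l)}\|_p\le K2^{j(l+1/2-1/p)}\|\theta_j(f)\|_p$ for $0\le l\le R$, where $f_j$ is the level-$j$ part of $f$.

### 7.1 Proof of Lemma 1

Norms on polynomials of bounded degree are equivalent, so $\|Q_nu\|_p\le Kn^{-1/p}\|u\|_p$. This contains (a).

For (c), the wavelets of level $j$ have bounded overlap and are bounded by $K2^{j/2}$. Each support contains at most $Kn2^{-j}$ design points.

For (b), let $\|f\|_{\alpha,p,\infty}\le1$. The wavelet series converges uniformly. Since $Q_nA$ reproduces polynomials of degree below $R$, Taylor's formula on each block gives
$$\|f_j-Q_nAf_j\|_p\le Kn^{-R}\|f_j^{(R)}\|_p\le K(2^j/n)^R2^{-j\alpha}.$$
We use this when $2^j\le n$. When $2^j>n$, each support contains a bounded number of design points, so $\|Af_j\|_p\le K2^{j/2}\|\theta_j\|_p$ and
$$\|f_j\|_p+\|Q_nAf_j\|_p\le Kn^{-1/p}2^{-j(\alpha-1/p)}.$$
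Summing over $j$ gives $\|f-Q_nAf\|_p\le Kn^{-\alpha}$, which implies (b). ∎

### 7.2 Proof of Lemma 2

Assume $\|x\|_2>2d$, the other case being trivial. We have
$$|x_k-\Phi(x)_k|=\max\{\min(|x_k|,a),(|x_k|-b)_+\},$$
so $\|x-\Phi(x)\|_2^2\le8d^2$. Now put $e_k=|x_k-v_k|$.

Let $p\le2$. Since $\min(|x_k|,a)\le\min(|v_k|,a)+e_k$, the definition of $a$ gives
$$d^2\le\sum_k\min(|v_k|,a)^2\le a^{2-p}\|v\|_p^p.$$
Moreover $|\Phi(x)_k|\le|v_k|+(e_k-a)_+$, and $\sum_k(e_k-a)_+^p\le a^{p-2}d^2\le\|v\|_p^p$.

Let $2\le p<\infty$. Since $(|x_k|-b)_+\le(|v_k|-b)_++e_k$, the definition of $b$ gives
$$d^2\le\sum_k(|v_k|-b)_+^2\le b^{2-p}\|v\|_p^p.$$
Moreover $|\Phi(x)_k|\le|v_k|+\min(e_k,b)$, and $\sum_k\min(e_k,b)^p\le b^{p-2}d^2\le\|v\|_p^p$. The case $p=\infty$ follows by a limit. ∎

### 7.3 Proof of Proposition 2

For $2^j\le n$ put $v_j=\theta_j(Q_nAh)$ and $e_j=\Phi(\theta_j(Q_n\xi))-v_j$. By Lemma 1, $\|\theta_j(Q_n\xi)-v_j\|_2\le d$ and $\|v_j\|_p\le K2^{-js}$. Lemma 2 then gives
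$$\|e_j\|_2\le4d,\qquad\|e_j\|_p\le K2^{-js}.\tag{10}$$
Note that $s'-s+(1/p'-1/p)_+=-\nu$. The type of the loss and Lemma 1(b) yield
$$\|\Psi_n(\xi)-h\|\le K\sum_{2^j\le n}2^{js'}\|e_j\|_{p'}+K\sum_{2^j\le n}2^{-j\nu}(2^j/n)^\alpha+K\sum_{2^j>n}2^{-j\nu}.$$

As $\nu\le\alpha$, the last two terms are $O(n^{-\nu}\log n)$. If $p\le p'$ then $r\le r_2=\nu/s$, and otherwise $r\le r_1=\nu/(\alpha+1/2)$. In both cases $r<2\nu$, so these terms are $o(\rho_n)$.

For the first term take $\tau\in[0,1]$ and $1/p_\tau=\tau/2+(1-\tau)/p$. By Hölder's inequality,
$$\|e_j\|_{p'}\le K2^{j(1/p'-1/p_\tau)_+}\|e_j\|_2^\tau\|e_j\|_p^{1-\tau}.$$
Put $r_0=(\alpha-\alpha')/\alpha\in(r_1,1]$. Inserting (10) gives
$$2^{js'}\|e_j\|_{p'}\le Kd^\tau\,2^{\,j\max\{s(\tau-r_2),\ \alpha(\tau-r_0)\}}.$$

If $r_1<r_2$, choose $r_1<\tau<\min(r_0,r_2)$. The sum over $j$ is $O(d^\tau)=o(\rho_n)$.

If $r_2\le r_1$, then $r=r_2<r_0$. For small $\zeta>0$ and $\tau=r\pm\zeta$, the maximum equals $\pm\zeta s$. The $j$th term is thus at most
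$$Kd^r\min\{(d2^{js})^\zeta,(d2^{js})^{-\zeta}\}.$$
The sum is $O(d^r)=o(\rho_n)$. ∎

### 7.4 Proof of Proposition 3

Fano's inequality [21] says that if $H$ laws are within Kullback divergence $D$ of a common law, then every test among them has average error at least $1-(D+\log2)/\log H$. It therefore suffices to find $H\to\infty$ functions in $\mathcal F$, separated by a multiple of $\rho_n$, with $|Af|^2/\sigma^2=o(\log H)$.

If $r_1<r_2$, put $a=\epsilon/\log n$. Choose $2^j\asymp a^{-1/(\alpha+1/2)}$ so that all functions $a\sum_k\pm\psi_{jk}$ lie in $\mathcal F$. The Varshamov–Gilbert bound [21] supplies $H\ge2^{2^j/8}$ sign patterns, any two differing in at least $2^j/8$ places. The separation is at least $a2^{j(\alpha'+1/2)}/K\asymp\rho_n$. Lemma 1(c) gives $D\le K2^j/\log^2n$.

If $r_2\le r_1$, put $a=\epsilon(\log n)^{1/4}$. Choose $2^j\asymp a^{-1/s}$ so that the $H=2^j$ functions $a\psi_{jk}$ lie in $\mathcal F$. The separation is at least $a2^{js'}/K\asymp\rho_n$. Here $D\le K\sqrt{\log n}$ and $\log H\asymp\log n$.

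In both cases $2^j\le n$ eventually, as Lemma 1(c) requires. ∎

### 7.5 Proof of Lemma 3

Divide the catalogue into countably many *scales* $(\|\cdot\|_\lambda)$. For (a) and (b), a scale uses one formula, and $\lambda$ consists of some of $\alpha,1/p,1/q$ ranging over a bounded open box. The other indices are frozen at integer or endpoint values. Each norm in (c) is a scale by itself.

**Smoothing.** We claim that each scale has linear operators $S_m$ on $L^1$ with two properties.

(S1) If $\lambda$ is fixed and $\lambda_1,\lambda_2=\lambda+o(1/\log m)$, then $\|S_mh\|_{\lambda_1}\le(1+o(1))\|h\|_{\lambda_2}$ uniformly in $h$, as $m\to\infty$.

(S2) For any $1/p<\alpha<R$, the $S_m$ are uniformly bounded for $\|\cdot\|_{\alpha,p,\infty}$, and $\|S_mh-h\|_\infty\le Km^{-\gamma}\|h\|_{\alpha,p,\infty}$ for some $\gamma>0$.

For (c), the identity has both properties. For (a), take the projection onto the levels $2^j\le m$. For (b), take
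$$S_mh(x)=\int h\big((1-1/m)x+u/m\big)\varphi(u)\,du,$$
with $\varphi$ a smooth probability density compactly supported in $(0,1)$.

In (a) and (b) we have $\|S_mh\|_\lambda\le(1-1/m)^{-1}\|h\|_\lambda$. For (a) this is monotonicity in the coefficients. For (b) it holds for each affine substitution, and hence for their average. Also,
$$\|S_mh\|_{\lambda_3}\le Km^K\|h\|_{\lambda_2}$$
for $\lambda_2,\lambda_3$ in a compact neighbourhood of $\lambda$. For (a), bound the $O(m)$ retained coefficients one at a time. For (b), use $\|S_mh\|_{C^R}\le Km^{R+1}\|h\|_1$.

By Hölder's inequality, $\log\|h\|_\lambda$ is convex in $\lambda$. Write $\lambda_1=(1-\tau)\lambda_2+\tau\lambda_3$, with $\lambda_3$ in that neighbourhood and $\tau=o(1/\log m)$. Then
$$\|S_mh\|_{\lambda_1}\le(1-1/m)^{-1}(Km^K)^\tau\|h\|_{\lambda_2},$$
which proves (S1).

Property (S2) follows for (a) by summing the discarded levels. For (b), boundedness was just shown in an equivalent Besov norm. The approximation holds because $h$ is Hölder continuous and each substitution moves points by at most $1/m$.

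We also need the following: for an admissible pair there is $\gamma>0$ such that, for $\delta\le1$,
$$\|h\|_{\alpha,p,\infty}\le K,\quad\|h\|_\infty\le\delta\quad\Longrightarrow\quad\|h\|\le K'\delta^{\gamma}.\tag{11}$$
Indeed, level $j$ contributes at most a constant times $\min(2^{-j\nu},\delta2^{j\alpha'})$ to the loss.

**The list.** Let $m=\lceil\exp(\log^2n)\rceil$. From the first $\lfloor\log n\rfloor$ scales, choose two norms $\|\cdot\|_{\mu'}$ and $\|\cdot\|_{\lambda'}$ with parameters on the grid of mesh $(\log n)^{-3}$, the first having a type with $\alpha>1/p$. Choose also $C'\in\mathcal E_n$. Call the smoothing operators of the two scales $T$ and $S$.

By (S2), the set $T\{f:\|f\|_{\mu'}\le C'\}$ is relatively compact in $C[0,1]$. Let $G$ be a finite subset which is $1/m$-dense in it, and let $N(h)=\|Sh\|_{\lambda'}$. The list consists of all such $(G,N)$ with $N$ finite on $G$. It has $(\log n)^{O(1)}$ entries.

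**Verification.** Let the admissible pair have parameters $\mu,\lambda$ and radius $C$, and take the nearest grid points $\mu',\lambda'$. By (S1) there is $\zeta=\zeta_n\to1$ which bounds the norm of $T$ between $\|\cdot\|_\mu$ and $\|\cdot\|_{\mu'}$ in both directions, and similarly for $S$. Choose $C'\ge\zeta C$ with $C'\to C$. Then $G\subset(\zeta C'/C)\mathcal F$.

For $f\in\mathcal F$ we have $\|Tf\|_{\mu'}\le C'$, so $T^2f$ is within $1/m$ of some $g\in G$. By (S2) and (11), $\|f-g\|_\infty+\|f-g\|\le Km^{-\gamma}$ for some $\gamma>0$. This is eventually below $1/n$.

Next, $N(h)\le\zeta\|h\|$. With $\Pi=S^2$ we have $\|\Pi h\|\le\zeta N(h)$. On $\operatorname{conv}G$, (S2) and (11) give $\|\Pi h-h\|\le1/n$ for large $n$. Thus (i)–(iii) hold with $\beta=\min\{1/\zeta,\ C/(\zeta C')\}$. ∎

### 7.6 Proof of Theorem 2

Fix $c<c'<2$, and let $\nu,\eta>0$ be small. Take $(\alpha,p)=(3/2,1)$ and $(\alpha',p')=(1/2-\nu,\infty)$, with
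$$\mathcal F(C)=\{f:\sup_j2^j\|\theta_j\|_1\le C\},\qquad\|f\|=\sup_j2^{j(1-\nu)}\|\theta_j\|_\infty .$$

**An attainable error.** By Lemma 1, the empirical coefficients $y_{jk}=\theta_{jk}(Q_ny)$ are Gaussian, with standard deviation at most $K_0\epsilon$ and bias at most $KC2^{-j}(2^j/n)^{3/2}$. With probability tending to one, all those with $2^j\le n$ are within $t_n=2K_0\epsilon\sqrt{\log n}$ of their means.

Let $J=J(C)$ be the largest level with $C2^{-J}\ge4t_n$. Estimate $\theta_{jk}$ by
$$y_{jk}\quad(j<J),\qquad\tfrac12C2^{-j}\operatorname{sgn}y_{jk}\quad(J\le j<J+1/\nu),\qquad0\quad(j\ge J+1/\nu).$$
The first range has loss at most $(1/4+o(1))C2^{-\nu J}$, and the third at most $\frac12C2^{-\nu J}$.

In the middle range, a coefficient with $|\theta_{jk}|\le\eta C2^{-j}$ is estimated with error at most $(1/2+\eta)C2^{-j}$. The remaining coefficients are bounded in number and of order $\epsilon\sqrt{\log n}$. With probability tending to one all their signs are found, and then their errors are at most $\frac12C2^{-j}$.

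So the error $\omega_n(C)=(1/2+\eta)C2^{-\nu J(C)}$ is attainable on $\mathcal F(C)$ with probability tending to one. Choose a power of two $C_0\le\eta^2$. Then $\omega_n(C_0)=C_0^{1-\nu}\omega_n(1)\le\eta\,\omega_n(1)$.

**The conflict.** Suppose $\hat f_n$ is $c$-minimax on $\mathcal F(C_0)$ and on $\mathcal F(1)$. The first property gives
$$P_0\{\|\hat f_n\|>2\eta\,\omega_n(1)\}\to0.\tag{12}$$
Let $j=J(1)+l$. Take $H\asymp2^j$ disjointly supported functions $f_k=2^{-j}\psi_{jk}\in\mathcal F(1)$. By Lemma 1(c),
$$|Af_k|^2/\sigma^2\le K4^{-l}\log n\le\tfrac14\log n$$
for a fixed $l$ independent of $\nu$ and $\eta$.

The vectors $Af_k$ are orthogonal, so the mixture $H^{-1}\sum_kP_{f_k}$ has chi-squared divergence at most $n^{1/4}/H$ from $P_0$. This tends to zero, because $H\asymp\sqrt{n/\log n}$. Hence (12) also holds under some $f_k$, $k=k(n)$. With $P_{f_k}$-probability tending to one,
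$$\|\hat f_n-f_k\|\ge\|f_k\|-\|\hat f_n\|\ge\Big(\frac{2^{-\nu l}}{1/2+\eta}-2\eta\Big)\omega_n(1).$$
For small $\nu$ and $\eta$ the factor exceeds $c'$, a contradiction. ∎

### 7.7 Proof of Theorem 3

Choose a finitely valued real $U$ with $\|U\|_p=1$ and $\|U-\mu\|_p>c$, where $\mu=EU$. Let $v^2=\operatorname{Var}U$. We use small constants $0<\delta<\eta$, on which $K$ does not depend.

**The ball.** At each large level $j$, choose $H_j\asymp2^j$ wavelets which are disjointly supported translates of one another. For $x\in\mathbb R^{H_j}$ put $F_x=2^{-j(\alpha+1/2)}\sum_kx_k\psi_{jk}$. For $a\in\{2,p\}$,
$$\|F_x\|_a=b_a\|x\|_{(a)},\qquad\|x\|_{(a)}^a=H_j^{-1}\sum_k|x_k|^a,\qquad b_a\asymp2^{-j\alpha}.$$
Let $X_j$ be the set of $x$ with
$$\|x\|_\infty\le\|U\|_\infty,\qquad\|x\|_{(p)}\le1+\eta,\qquad\|x-\bar x\mathbf1\|_{(2)}\le v+\eta,$$
where $\bar x$ is the mean of the coordinates.

Let $\mathcal F$ consist of all $f^0+\sum_jF_{x^{(j)}}$, where $j$ runs over the large perfect squares, $x^{(j)}\in X_j$ and $\|f^0\|_{\alpha,\infty,\infty}\le\delta$. This set is convex, symmetric and compact in $C[0,1]$, and it lies between two balls of $\|\cdot\|_{\alpha,\infty,\infty}$. It is therefore the unit ball of an equivalent norm.

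Let $j\to\infty$ through the squares, with $n=\lceil\eta^2\sigma^22^{j(2\alpha+1)}\rceil$.

**Attainable errors.** Let $\tilde f=\sum_{i\le j-l}\sum_ky_{ik}\psi_{ik}$, where $y_{ik}=\theta_{ik}(Q_ny)$. Lemma 1 and the gaps between squares give, uniformly on $\mathcal F$,
$$E\|\tilde f-(f-F_{x^{(j)}})\|_a\le K\big(\eta^{-1}2^{-l/2}+\delta2^{l\alpha}+o(1)\big)b_a .$$
Choose $l$ and then $\delta$ so that this is eventually at most $\eta^2b_a$. By Markov's inequality, $\tilde f$ has $L^p$ error at most $(1+2\eta)b_p$ with probability at least $1-\eta$.

Averaging and rescaling the $H_j$ relevant $y_{jk}$ gives an estimate $\hat\mu$ of $\bar x^{(j)}$ with error at most $\delta+o_P(1)$, again by Lemma 1. So $\tilde f+F_{\hat\mu\mathbf1}$ has $L^2$ error at most $(v+3\eta)b_2$ with probability at least $1-\eta-o(1)$.

An estimator with both properties in the theorem would therefore satisfy
$$\|\hat f_n-f\|_2\le(v+4\eta)b_2,\qquad\|\hat f_n-f\|_p\le c(1+3\eta)b_p\tag{13}$$
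with probability at least $1-2\eta-o(1)$, uniformly on $\mathcal F$.

**The conflict.** Let $f=F_x$, with the $x_k$ independent copies of $U$. Then $f\in\mathcal F$ with probability tending to one. Put
$$D=(\hat f_n-F_{\mu\mathbf1})/b_2,\qquad Z=F_{x-\mu\mathbf1}/b_2 .$$
The variable $\|Z\|_2$ is bounded and tends to $v$ in probability.

By independence and Lemma 1(c), $\sum_kI(x_k;y)\le I(x;y)\le K\eta^2H_j$. Pinsker's inequality gives $E(E[x_k\mid y]-\mu)^2\le K\,I(x_k;y)$. Hence $E\|E[Z\mid y]\|_2^2\le K\eta^2$.

For a fixed large $K_1$, the event $B=\{\|D\|_2\le K_1\}$ contains the event (13). It depends only on the data and any auxiliary randomization, so
$$E\,1_B\|D\|_2^2=E\,1_B\big(\|D-Z\|_2^2-\|Z\|_2^2\big)+2E\,1_B\langle D,E[Z\mid y]\rangle\le K\eta+o(1).$$
For small $\eta$ and large $j$, it follows that with probability at least $1/2$ both (13) and $\|D\|_2\le K\sqrt\eta$ hold.

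Let $\phi=\operatorname{sgn}(Z)|Z|^{p-1}/\|Z\|_p^{p-1}$, which has norm at most 1 in the dual of $L^p$. With probability tending to one, $\|\phi\|_\infty\le K$ and $\|x-\mu\mathbf1\|_{(p)}\ge\|U-\mu\|_p-\eta$. On the intersection of these events,
$$\|\hat f_n-f\|_p\ge b_2\langle Z-D,\phi\rangle\ge\big(\|U-\mu\|_p-K\sqrt\eta\big)b_p .$$
For small $\eta$ this contradicts (13). ∎
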